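# Sharp Covering Numbers for Analytic Translation-Invariant Mercer Kernels, Uniformly in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun and Zhou showed that the reproducing kernel Hilbert space (RKHS) of an analytic radial kernel on a domain in $\mathbb R^n$ consists of analytic functions. They deduced that the logarithm of the $\varepsilon$-covering number of its unit ball is $O(\log^{n+1}(1/\varepsilon))$, with a constant that grows like $n^n$. We find the optimal form of this estimate in the dimension, the accuracy and the size of the domain simultaneously. The bound is an explicit expression in Gegenbauer polynomials. It is attained by inverse multiquadrics on balls, up to a fixed power of $\min\{n,\log(1/\varepsilon)\}$ and of the logarithm of the normalized radius. In particular, the true constant decays like $n^{-n}$, up to an explicit exponential factor, and the behaviour changes when $\log(1/\varepsilon)$ is proportional to $n$. The proof rests on a two-sided comparison between covering numbers and information gain, which holds for every radial kernel on a ball with absolute constants.

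**Keywords** Reproducing kernel Hilbert space · Radial kernel · Real analyticity · Covering number · Information gain · Gegenbauer polynomial

**Mathematics Subject Classification** 41A46 · 46E22 · 68T05

## 1 Introduction

The sample error of a kernel method is usually bounded through covering numbers of balls in its hypothesis space. For data with many variables, the dependence of these numbers on the dimension matters as much as their dependence on the accuracy. In this article we determine both for analytic radial kernels.

Let $n\ge2$, and let $X\subset\mathbb R^n$ be compact and equal to the closure of its nonempty interior. A *Mercer kernel* on $X$ is a continuous, symmetric, positive semidefinite function $K$ on $X\times X$. Its RKHS $\mathcal H_K$ is generated by the functions $K_x=K(x,\cdot)$ and satisfies $f(x)=\langle f,K_x\rangle_K$; see [1]. We consider kernels $K(x,y)=\varphi(|x-y|^2)$. We call such a kernel *analytic* if $\varphi$ is real analytic on $[0,D]$, where $D=\max_{x,y\in X}|x-y|^2$. Put $X_b=\{x\in\mathbb R^n:|x|\le b\}$.

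**Definition 1** Let $B_R=\{f\in\mathcal H_K:\|f\|_K\le R\}$. The *covering number* $\mathcal N(B_R,\eta)$ is the least number of open balls of $C(X)$, with radius $\eta$ and centres in $B_R$, that cover $B_R$. We write $\mathcal N(X,b)$ for the least number of translates of $X_b$ that cover $X$.

Suppose that $\varphi$ has convergence radius $r$ at every point of $[0,D]$. Sun and Zhou [16, Theorems 1 and 2] proved that the functions in $\mathcal H_K$ have convergence radius $\widetilde r=\min\{\sqrt r/(2n),\sqrt{r+D}-\sqrt D\}$. When $|\varphi^{(k)}(0)|/k!\le C_0(2/r)^k$ and $0<\eta<R/2$, they obtained
$$
\log\mathcal N(B_R,\eta)\le \mathcal N_0\Big(4\log\frac R\eta+2+4\log\big(16\sqrt{C_0}+1\big)\Big)^{n+1}.\tag{1.1}
$$
Here $\mathcal N_0$ is the size of a smallest $\widetilde r/2$-net of $X$. For $X=X_b$ it is at least $(4nb/\sqrt r)^n$.

Much is known when $n$ is fixed and $\eta\to0$. For Gaussian kernels, Kühn [11] found the exact order, improving on Zhou [20]. Isotropic kernels on spheres are treated in [8]. For bounded holomorphic functions on a strictly hyperconvex domain, the leading constant is a relative capacity, by work of Zakharyuta and Nivoche; see [2, 5].

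Less is known when $n$ varies. Steinwart and Fischer [15] gave upper bounds with explicit constants for Gaussian kernels. Takhanov [17] used the dual Sudakov inequality to bound covering numbers by the uniform remainder of the Mercer series. For a fixed smooth profile and a ball of fixed radius, his result gives $\log\mathcal N(B_1,\eta)=O(n/\eta^2)$. The sharpness statements in these works concern the limit $\eta\to0$. To our knowledge, matching bounds in $n$ and $\eta$ together have not been obtained for the class considered in [16].

We first record the exact radius of analyticity. It follows from classical facts on positive definite functions [12, 13], and we include it as a tool. Put
$$
\varphi^*(s)=\sum_{k\ge0}\frac{|\varphi^{(k)}(0)|}{k!}s^k .
$$

**Proposition 1** *Let $K$ be analytic, and let $r_0$ be the convergence radius of $\varphi^*$. Then $K$ extends to a real analytic radial Mercer kernel on $\mathbb R^n$, and every $f\in\mathcal H_K$ extends holomorphically to $\{z\in\mathbb C^n:|\operatorname{Im}z|<\sqrt{r_0}/2\}$. The largest convergence radius common to all $f\in\mathcal H_K$ is $\sqrt{r_0}/2$.*

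We measure analyticity by the condition
$$
\varphi^*(s)\le C_0(1-s/r)^{-\beta},\qquad 0\le s<r,\tag{1.2}
$$
where $C_0,r,\beta>0$. Every analytic kernel satisfies it for each $r<r_0$, with a suitable $C_0$. The hypothesis of (1.1) implies it with $\beta=1$ and with $r/2$ in place of $r$. Equality holds for the inverse multiquadric $\varphi(t)=C_0(1+t/r)^{-\beta}$.

Let $P_k$ be the Gegenbauer polynomial of degree $k$ for the sphere $S^{n-1}$. Thus the $P_k$ are orthogonal for the weight $(1-v^2)^{(n-3)/2}$ on $[-1,1]$, and $P_k(1)=1$. For $b>0$ set
$$
\theta=\frac{b^2}r,\qquad u=1+\frac1{2\theta},\qquad N_k=\binom{n+k}{k},
$$
and define
$$
\Phi(t)=\max_{k\ge0}\,N_k\log\Big(1+\frac{t}{N_kP_k(u)}\Big).\tag{1.3}
$$
The main result is that $\Phi$ describes the covering numbers for all values of the parameters.

**Theorem 1** *Let $K$ be an analytic Mercer kernel on $X$ satisfying (1.2). Let $b>0$ and $\varepsilon=\eta/(R\sqrt{C_0})\in(0,1/e]$, and put*
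$$
L=\log(1/\varepsilon),\qquad m=2+\min\{n,L\}+|\log\theta| .
$$
*The following hold with a constant $C$ that depends only on $\beta$.*

(1) *We have*
$$
\log\mathcal N(B_R,\eta)\le\mathcal N(X,b)\,m^{C}\,\Phi(n/\varepsilon^2).
$$

(2) *If $X=X_b$, $\varphi(t)=C_0(1+t/r)^{-\beta}$ and $2\varepsilon\le1-(1+\theta/4)^{-\beta}$, then*
$$
m^{-C}\,\Phi(n/\varepsilon^2)\le\log\mathcal N(B_R,\eta)\le m^{C}\,\Phi(n/\varepsilon^2).
$$

For given $\theta$, the two sides in (2) differ by a bounded factor if either $n$ or $\varepsilon$ is held fixed. We do not determine the best power of $m$. Some dependence of $m$ on $\theta$ is necessary, since $\Phi(t)\le t$ while the covering number tends to infinity with $b$.

**Corollary 1** *In the setting of Theorem 1(2), fix $\theta$ and $\beta$.*

(1) *If $L\to\infty$ and $L/n\to0$, then $\log\mathcal N(B_R,\eta)=n\,\varepsilon^{-2+o(1)}$.*

(2) *If $n\to\infty$ and $L/n\to\lambda\in(0,\infty)$, then $n^{-1}\log\log\mathcal N(B_R,\eta)\to g_1(\kappa)$. Here $\kappa$ solves $g_1(\kappa)+g_2(\kappa)=2\lambda$, with*
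$$
\begin{aligned}
g_1(\kappa)&=(1+\kappa)\log(1+\kappa)-\kappa\log\kappa,\\
g_2(\kappa)&=\max_{0\le w<1}\Big\{\kappa\log\big(u+w\sqrt{u^2-1}\big)+\tfrac12\log(1-w^2)\Big\}.
\end{aligned}
$$

(3) *If $n$ is fixed and $\varepsilon\to0$, then the upper and lower limits of $L^{-n-1}\log\mathcal N(B_R,\eta)$ lie within a factor $(2+n+|\log\theta|)^C$ of*
$$
\frac1{n!}\Big(\operatorname{arsinh}\frac{\sqrt r}{2b}\Big)^{-n}.
$$

*The upper estimates hold for every analytic kernel satisfying (1.2) and every $X\subset X_b$.*

Thus, up to exponential factors, the constant $n^n$ in (1.1) becomes $n^{-n}$. At a fixed accuracy, the growth in $n$ is linear.

Our second result needs no analyticity. For a probability measure $\mu$ on $X$, let $T_\mu f=\int f(x)K_x\,d\mu(x)$, and define
$$
\Gamma(t)=\max_\mu\,\log\det(I+tT_\mu).
$$
Up to normalization, this is the maximal information gain of [14], with designs relaxed to measures. Its order of growth in $t$ is studied in [7, 18].

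**Theorem 2** *Let $K(x,y)=\varphi(|x-y|^2)$ be any Mercer kernel on $X=X_b$ with $\varphi(0)=1$. Let $0<\varepsilon\le1/e$ and $L=\log(1/\varepsilon)$. Choose $\delta\in(0,b]$ so that $\|K_x-K_y\|_K\le\varepsilon/4$ whenever $|x-y|\le\delta$. Then, with absolute constants $c,C>0$,*
$$
c\,\Gamma\Big(\frac{n}{\varepsilon^2L^2}\Big)-n\ \le\ \log\mathcal N(B_1,\varepsilon)\ \le\ C\,\Gamma\Big(\frac{n\log(3b/\delta)}{\varepsilon^2}\Big).
$$

For the Gaussian kernel on the unit ball, Steinwart and Fischer [15, Theorem 2.3] studied the constant in the bound $\log\mathcal N(B_1,\varepsilon)\le A_{n,p}\,\varepsilon^{-p}$. They obtained $\log A_{n,p}=O(n\log\log n/\log n)$. We find its exact logarithmic asymptotics.

**Corollary 2** *Let $K(x,y)=\exp(-a|x-y|^2/2)$ on $X_1$, with $a>0$, and let $0<p<2$. Then*
$$
\log\Big(\sup_{0<\varepsilon\le1}\varepsilon^p\log\mathcal N(B_1,\varepsilon)\Big)\sim a^{p/2}\,n^{1-p/2}\qquad(n\to\infty).
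$$

Unless stated otherwise, $c$ and $C$ denote positive constants that depend at most on $\beta$ and may change from line to line. In Sect. 3 they are absolute.

## 2 Analyticity and Approximation in a RKHS

*Proof of Proposition 1* Since $X$ contains a ball, $\varphi(|x|^2)$ is positive definite on a small ball about the origin. Rudin's theorem [13] states that a continuous radial positive definite function on a ball has a radial positive definite extension to $\mathbb R^n$. By Bochner's theorem, $\varphi(|x|^2)=\int e^{i\xi\cdot x}d\nu(\xi)$ near $0$, for a finite rotation-invariant measure $\nu\ge0$. This transform is smooth near $0$, so $\nu$ has all moments, and
$$
\int(\xi\cdot\omega)^{2j}\,d\nu(\xi)=(2j)!\,\frac{|\varphi^{(j)}(0)|}{j!},\qquad|\omega|=1.\tag{2.1}
$$
Summation gives $\int e^{\xi\cdot y}d\nu(\xi)=\varphi^*(|y|^2)$. Hence the transform of $\nu$ is real analytic on $\mathbb R^n$. By analytic continuation along rays, it equals $\varphi(|x|^2)$ whenever $|x|^2\le D$. This extends $K$.

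Every $f\in\mathcal H_K$ has the form $f(x)=\int g(\xi)e^{i\xi\cdot x}d\nu(\xi)$ with $\|g\|_{L^2(\nu)}=\|f\|_K$. By the Cauchy–Schwarz inequality, this formula defines a holomorphic function on the stated tube, with $|f(z)|^2\le\|f\|_K^2\,\varphi^*(4|\operatorname{Im}z|^2)$. The tube contains the complex ball of radius $\sqrt{r_0}/2$ about any real point, and the Taylor series converges absolutely in that ball.

Conversely, let $x$ be an interior point of $X$. Suppose that the Taylor series at $x$ of every $f\in\mathcal H_K$ converges at $x+(\rho,0,\dots,0)$. By uniform boundedness, the functionals $f\mapsto\rho^j\partial_1^jf(x)/j!$ have bounded norms. By (2.1), their squared norms are $\rho^{2j}\binom{2j}j|\varphi^{(j)}(0)|/j!$. Therefore $4\rho^2\le r_0$. □

We use standard facts on spherical harmonics from [4]. Let $\sigma$ be the uniform probability measure on $S^{n-1}$, and let $d_\ell$ be the dimension of the space of harmonics of degree $\ell$. Put
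$$
h_\ell=d_\ell+d_{\ell-2}+\cdots=\binom{n+\ell-1}{\ell}=\frac{n}{n+\ell}N_\ell .
$$
Write $\gamma_k=\log P_k(u)$ and $q=u+\sqrt{u^2-1}$. Then
$$
\frac1{1+2\theta}\le\log u\le\log q=2\operatorname{arsinh}\frac1{2\sqrt\theta}\le\min\Big\{\frac1{\sqrt\theta},\ \log\Big(2+\frac1\theta\Big)\Big\}.\tag{2.2}
$$

**Lemma 1** *Let $u>1$.*

(1) *The sequence $\gamma_k$ is convex, $\gamma_0=0$, and $\log u\le\gamma_{k+1}-\gamma_k\le\log q$. Moreover, $k\log q\le\sqrt n\,(1+\gamma_k)$.*

(2) *For $a\ge1$ we have $P_k(1+a(u-1))\le\min\{a^kP_k(u),P_k(u)^a\}$.*

(3) *For $k\ge2$ and $|v|\le1$ we have $|P_k(v)|\le v^2+2/n$.*

*Proof* Laplace's formula states that
$$
P_k(v)=\mathbb E\big(v+w\sqrt{v^2-1}\big)^k,\tag{2.3}
$$
where $w$ is a coordinate of a uniform point of $S^{n-2}$. For $v=u$, the quantity in brackets lies in $(0,q]$ and has mean $u$. Hölder's inequality gives convexity, and the bounds on the increments follow. Since $\mathbb Ew^{2j}\ge(\mathbb Ew^2)^j\ge n^{-j}$, the binomial theorem gives
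$$
2P_k(u)\ge\Big(u+\sqrt{(u^2-1)/n}\Big)^k\ge q^{k/\sqrt n}.
$$
This proves (1). Part (2) follows from $P_k(1+y)=\prod_i(1+y/(1-v_i))$, where the zeros $v_i$ lie in $(-1,1)$. For (3), formula (2.3) gives $|P_k(v)|\le\mathbb E(v^2+(1-v^2)w^2)\le v^2+1/(n-1)$. □

The next lemma turns analyticity into an approximation estimate without a loss exponential in $n$.

**Lemma 2** *Assume (1.2) with $r=C_0=1$, and extend $K$ by Proposition 1. Let $\mu$ be a rotation-invariant probability measure on $X_b$, and let $k\ge\sqrt\theta$ be an integer. Then there is a subspace $V\subset\mathcal H_K$ with*
$$
\dim V\le24\min\{n,k\}N_{k-1},\qquad\int\operatorname{dist}(K_x,V)^2\,d\mu(x)\le C(2+\gamma_k)^\beta e^{-\gamma_k}.
$$

*Proof* We first truncate in the angular variable. For $0<\rho\le b$, Schoenberg's theorem gives $\varphi(2\rho^2(1-v))=\sum_\ell e_\ell P_\ell(v)$ on $[-1,1]$, with $e_\ell\ge0$. Here $e_\ell$ is the squared norm of the degree $\ell$ component of $\omega\mapsto K_{\rho\omega}$ in $L^2(\sigma;\mathcal H_K)$.

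The kernel is smooth, so $e_\ell$ decays faster than every power of $\ell$. By Markov's inequality for polynomials, we may differentiate termwise at $v=1$. All the numbers $P_\ell^{(j)}(1)$ are nonnegative, and hence
$$
\sum_\ell e_\ell P_\ell^{(j)}(1)=(2\rho^2)^j|\varphi^{(j)}(0)|.
$$
Summing the Taylor series, we find
$$
\sum_\ell e_\ell\,P_\ell\Big(1+\frac s{2\rho^2}\Big)=\varphi^*(s).
$$
Take $s=1-1/(2+\gamma_k)$. For $\ell\ge k$, Lemma 1 gives $P_\ell(1+s/(2\rho^2))\ge P_k(u)^s\ge e^{\gamma_k-1}$. Therefore
$$
\sum_{\ell\ge k}e_\ell\le(2+\gamma_k)^\beta e^{1-\gamma_k}.\tag{2.4}
$$

Next we treat the radial variable. By (2.1), and by (1.2) at $s=1/2$,
$$
\|\partial_\rho^jK_{x+\rho\omega}\|_K^2\le(2j)!\,2^{j+\beta}.\tag{2.5}
$$
Divide $[0,b]$ into $J$ equal intervals. On each one, replace $\rho\mapsto K_{\rho\omega}$ by its Taylor polynomial $U(\rho,\omega)$ of degree $j-1$ at the left endpoint. The squared error is at most $2^\beta(8\theta/J^2)^j$.

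If $\theta\le1$, take $J=5$ and $j=k$. If $\theta>1$, take $J=\lceil5\sqrt\theta\rceil$ and $j=\lceil k/\sqrt\theta\rceil$. In both cases $Jj\le12k$, and by (2.2) the squared error is at most $2^\beta q^{-k}\le2^\beta e^{-\gamma_k}$.

Finally, project $U(\rho,\cdot)$ onto the harmonics of degree less than $k$. The result takes its values in a subspace $V$, independent of $\rho$, of dimension at most $2Jjh_{k-1}\le24\min\{n,k\}N_{k-1}$. The projection is a contraction of $L^2(\sigma;\mathcal H_K)$, so (2.4) and the triangle inequality give the error bound. □

## 3 Covering Numbers and Information Gain

Write $H(\varepsilon)=\log\mathcal N(B_1,\varepsilon)$. On positive trace class operators, the map $T\mapsto\log\det(I+T)$ is increasing, concave and subadditive. In particular, $\Gamma(at)\le a\Gamma(t)$ for $a\ge1$.

The map $\mu\mapsto T_\mu$ is continuous from the weak topology to the trace norm. Hence the maximum defining $\Gamma$ is attained, and it equals the supremum over finitely supported measures. For a rotation-invariant kernel on $X_b$, averaging gives a rotation-invariant maximizer. Here and below, rotations include all of $O(n)$.

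Let $\mu$ be a maximizer, and put $A=I+tT_\mu$ and $\Delta=\operatorname{tr}(I-A^{-1})$. Differentiating towards a point mass gives the Kiefer–Wolfowitz condition [9] (see [3] for regularized kernel designs):
$$
t\langle A^{-1}K_x,K_x\rangle_K\le\Delta\quad\text{for all }x,\quad\text{with equality }\mu\text{-almost everywhere}.\tag{3.1}
$$
The equality holds because the left side has $\mu$-mean $\Delta$.

The upper bound combines (3.1) with Gaussian shifts, as in [10], and with Fano's inequality, as in [19].

**Lemma 3** *Let $K$ be any Mercer kernel on $X_b$, and let $\varepsilon,\delta$ be as in Theorem 2. Then*
$$
H(\varepsilon)\le\log4+\Gamma\big(64\,n\,\varepsilon^{-2}\log(3b/\delta)\big).
$$

*Proof* Choose a $\delta$-net $Y\subset X_b$ with $|Y|\le(3b/\delta)^n$, and put $t=32\varepsilon^{-2}\log(4|Y|)$. Let $f_1,\dots,f_N$ be a maximal subset of $B_1$ with mutual uniform distances at least $\varepsilon$. Then $H(\varepsilon)\le\log N$, and we may assume $N\ge2$. Any two of these functions differ by at least $\varepsilon/2$ somewhere on $Y$. Project them onto $V=\operatorname{span}\{K_y:y\in Y\}$. This preserves their values on $Y$.

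Take a maximizer among the measures on $Y$, with the associated $A$ and $\Delta$ on $V$. Let $g$ be a centred Gaussian vector in $V$ with covariance $A^{-1}/\Delta$. By (3.1), each $g(y)$ with $y\in Y$ has variance at most $1/t$. Therefore
$$
\mathbb P\Big(\max_Y|g|\ge\varepsilon/4\Big)\le2|Y|e^{-t\varepsilon^2/32}=\tfrac12 .
$$
A uniformly random index $i$ can thus be recovered from $f_i+g$ with probability at least $1/2$. By Fano's inequality, the mutual information between $i$ and $f_i+g$ is at least $\frac12\log N-\log2$.

This information is at most the largest relative entropy of the law of $f_i+g$ with respect to any fixed law. For the centred Gaussian law with covariance $I/\Delta$, that relative entropy equals
$$
\tfrac12\big(\log\det A-\Delta+\Delta\|f_i\|_K^2\big)\le\tfrac12\Gamma(t).
$$
The lemma follows. □

For lower bounds we use the following volume estimate. Suppose that $S\ge0$ acts on a finite-dimensional subspace $V\subset\mathcal H_K$, has eigenvalues $s_j$, and satisfies $\langle Sf,f\rangle_K\le\|f\|_\infty^2$ on $V$. The set $B_1\cap V$ is covered by $e^{H(\varepsilon)}$ sets of uniform diameter at most $2\varepsilon$. Comparing volumes on the span of the eigenvectors with $s_j>4\varepsilon^2$ gives
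$$
H(\varepsilon)\ge\frac12\sum_j\log_+\frac{s_j}{4\varepsilon^2}.\tag{3.2}
$$

This estimate ignores the small eigenvalues, which can dominate when $n$ is large. The next lemma accounts for them. In the setting of Theorem 2, let
$$
\widetilde K_x=K_x-\int K_{|x|\omega}\,d\sigma(\omega).
$$
This is the reproducing kernel of the subspace of functions with mean zero on every sphere about the origin. Let $\widetilde T_\mu$ and $\widetilde\Gamma$ be the corresponding objects.

**Lemma 4** *There is an absolute constant $c_1\in(0,1/128]$ with the following property. Let $0<t\le c_1n/(\varepsilon^2L)$, let $\mu$ be a rotation-invariant maximizer for $\widetilde\Gamma(t)$, and put $A=I+t\widetilde T_\mu$. Then*
$$
\Delta=\operatorname{tr}(I-A^{-1})\le C\big(H(\varepsilon)+n\big).
$$

*Proof* We may assume $\Delta>0$. Note that $\Delta\le t$. Put
$$
\psi_x=\sqrt{t/\Delta}\,A^{-1/2}\widetilde K_x,\qquad Q(x,y)=\langle\psi_x,\psi_y\rangle_K .
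$$
By (3.1), $Q(x,x)\le1$, with equality $\mu$-almost everywhere. Also,
$$
\int Q(x,y)^2\,d\mu(y)=\Delta^{-1}\langle(I-A^{-1})\psi_x,\psi_x\rangle_K\le\Delta^{-1}.\tag{3.3}
$$
Let $s=n/(8L)$, so that $t\le8c_1s/\varepsilon^2$. We shall fix a large absolute constant $s_0$, and then take $c_1$ small.

*Case 1: $s\le s_0$.* Let $M=\lfloor\Delta/8\rfloor$; we may assume $M\ge1$. By (3.3), there are points $x_1,\dots,x_M$ with $Q(x_i,x_i)=1$ and $\sum_{i\ne j}Q(x_i,x_j)^2\le M/8$. At least half of the eigenvalues of $(Q(x_i,x_j))$ are then at least $1/2$.

The kernel $K-(\Delta/t)Q$ is positive semidefinite. Hence $S=M^{-1}\sum_iK_{x_i}\otimes K_{x_i}$ has at least $M/2$ eigenvalues that are at least $4/t$. If $8c_1s_0\le1/e$, then (3.2) gives $H(\varepsilon)\ge M/4$, as required.

*Case 2: $s>s_0$.* Let $M=\lfloor\Delta/(12s)\rfloor$. If $M=0$, then $\Delta\le2n$. Otherwise $1\le M\le e^{2L}$. Take independent points $x_j=\rho_j\omega_j$ with law $\mu$, and independent uniform signs $\chi_j$, for $1\le j\le M$. Put
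$$
F(x)=\sum_{j=1}^M\chi_jQ(x,x_j).
$$
We shall show that a uniform approximation of $F$ locates many of the points $x_j$.

We have $F=\sqrt{t/\Delta}\,A^{-1/2}\sum_j\chi_j\psi_{x_j}$, so $\mathbb E\|F\|_K^2\le tM/\Delta\le c_1/\varepsilon^2$. For small $c_1$, it follows that
$$
\mathbb P\big(\|F\|_K\le1/(8\varepsilon)\big)\ge0.99.\tag{3.4}
$$
Call the index $i$ *good* if
$$
|F(x_i)|\ge\tfrac34\qquad\text{and}\qquad\sigma\{\omega:|F(\rho_i\omega)|\ge\tfrac12\}\le e^{-s/1000}.\tag{3.5}
$$
By (3.3), $\mathbb E(F(x_i)-\chi_i)^2\le1/(12s)$. So the first condition fails with probability at most $0.01$ when $s_0$ is large.

To study the second condition, use rotation invariance to write
$$
Q(\rho\omega,\rho'\omega')=\sum_{\ell\ge1}a_\ell(\rho,\rho')P_\ell(v)=a_1(\rho,\rho')\,v+Q_2(\rho\omega,\rho'\omega'),\qquad v=\omega\cdot\omega'.
$$
Each $a_\ell$ is a positive semidefinite kernel, and $\sum_\ell a_\ell(\rho,\rho)\le1$. Hence $\sum_\ell|a_\ell(\rho,\rho')|\le1$. Lemma 1(3) now gives $|Q_2|\le v^2+2/n$ and $|Q|\le|v|+2/n$. By orthogonality, (3.3) holds separately for $a_1v$ and for $Q_2$.

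For a uniform direction, the even moments of $v$ are at most those of a centred normal variable of variance $1/n$. Thus $\mathbb Ee^{zv}\le e^{z^2/(2n)}$ and $\mathbb Ee^{nv^2/4}\le\sqrt2$.

Fix $i$, let $\omega$ be a further independent uniform direction, and put $x=\rho_i\omega$. Then
$$
F(x)=\chi_iQ(x,x_i)+\sum_{j\ne i}\chi_ja_1(\rho_i,\rho_j)\,\omega\cdot\omega_j+\sum_{j\ne i}\chi_jQ_2(x,x_j)=:F_1+F_2+F_3 .
$$
Since $n\ge8s_0$ is large, $\mathbb P(|F_1|\ge1/6)\le2e^{-n/288}$.

The variable $\Sigma=n^{-1}\sum_{j\ne i}a_1(\rho_i,\rho_j)^2$ has mean at most $1/(12s)$. So the event $\Omega=\{\Sigma\le10/s\}$ has probability at least $0.99$. Conditioning on the radii and on $\omega$ gives $\mathbb P(\Omega,\ |F_2|\ge1/6)\le2e^{-s/720}$.

For fixed $x$, and $y$ with law $\mu$, split according to whether $|Q_2(x,y)|\le1/s$. Since $s\le n/4$, we get
$$
\mathbb E\cosh(sQ_2)\le1+\frac{s^2}\Delta+e^{1-n/(4s)}\,\mathbb Ee^{n|Q_2|/4}\le1+\frac{s^2}\Delta+7e^{-2L}.
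$$
Chernoff's bound then gives
$$
\mathbb P(|F_3|\ge1/6)\le2\exp\big(-s/6+Ms^2/\Delta+7\big)\le2e^{7-s/12}.
$$
Altogether, $\mathbb P(\Omega,\ |F(\rho_i\omega)|\ge1/2)\le Ce^{-s/720}$. By Markov's inequality, the second condition in (3.5) fails with probability at most $0.02$ when $s_0$ is large.

Each index is therefore good with probability at least $0.97$. So, with probability at least $1/2$, the event in (3.4) occurs and at least $M/2$ indices are good.

There is a fixed family of $e^{H(\varepsilon)}$ functions $g$ that approximates every member of $B_{1/(8\varepsilon)}$ within $1/8$. For each such $g$, let
$$
E_g=\Big\{x:\ |g(x)|\ge\tfrac58,\ \ \sigma\{\omega:|g(|x|\omega)|\ge\tfrac58\}\le e^{-s/1000}\Big\}.
$$
Rotation invariance gives $\mu(E_g)\le e^{-s/1000}$. If $\|F-g\|_\infty\le1/8$, then $x_i\in E_g$ for every good $i$. A union bound over $g$ and over sets of indices yields
$$
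\tfrac12\le e^{H(\varepsilon)}\,2^M\,e^{-sM/2000}.
$$
For large $s_0$, this gives $H(\varepsilon)\ge sM/4000\ge c\Delta$. □

*Proof of Theorem 2* The upper bound follows from Lemma 3, because $\Gamma(t)\ge\log(1+t)$.

For the lower bound, let $t=c_1n/(\varepsilon^2L^2)$. Take $\mu$ and $\Delta$ as in Lemma 4, and let $\lambda_j$ be the eigenvalues of $\widetilde T_\mu$. Then
$$
\widetilde\Gamma(t)\le\sum_j\log_+(t\lambda_j)+2\Delta.\tag{3.6}
$$
Let $V$ be the sum of the eigenspaces with $t\lambda_j>1$. It is rotation invariant, and $\dim V\le t$. We claim that
$$
4\varepsilon^2t\int f^2\,d\mu\le\|f\|_\infty^2,\qquad f\in V.\tag{3.7}
$$
This is clear if $n\le8L$, so let $n>8L$. Suppose that $f(\rho\,\cdot)$ has a nonzero component of degree $\ell\ge1$, for some $f\in V$ and some $\rho$. The harmonics of degree $\ell$ form an irreducible representation, so
$$
(n-1)\,2^{\min\{\ell,n-2\}-1}\le\binom{n+\ell-2}\ell\le d_\ell\le\dim V\le(n-1)e^{2L}.
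$$
This forces $\ell\le4L$. Bernstein's inequality on great circles bounds the spherical gradient of $f(\rho\,\cdot)$ by $4L\|f\|_\infty$. That function has mean zero, so the Poincaré inequality gives
$$
(n-1)\int f(\rho\omega)^2\,d\sigma(\omega)\le16L^2\|f\|_\infty^2 .
$$
This proves (3.7). Now (3.2), (3.6) and Lemma 4 give $\widetilde\Gamma(t)\le C(H(\varepsilon)+n)$.

It remains to restore the radial functions. Let $z=(b/2,0,\dots,0)$. For $|x|=\rho$, put
$$
y=y(x)=\big(\rho^2/b,\ \rho\sqrt{1-\rho^2/b^2},\ 0,\dots,0\big).
$$
Then $|y|=|x|$ and $|y-z|=|z|$. Write
$$
K_x=(K_x-K_y)+(K_y-K_0)+K_0 .
$$
The first difference equals $\widetilde K_x-\widetilde K_y$. By translation invariance, the family $K_y-K_0$ has the same inner products as the family $\widetilde K_{y-z}-\widetilde K_{-z}$. Use the operator inequality $(\sum_{i=1}^jf_i)\otimes(\sum_{i=1}^jf_i)\le j\sum_{i=1}^jf_i\otimes f_i$ with $j=3$ and $j=2$, together with subadditivity. This gives
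$$
\Gamma(t)\le2\widetilde\Gamma(12t)+\log(1+3t)\le24\widetilde\Gamma(t)+n+2L .
$$
Finally, $H(\varepsilon)\ge L$, because $B_1$ contains the segment from $-K_0$ to $K_0$. Hence $\Gamma(t/c_1)\le C(H(\varepsilon)+n)$. □

## 4 Covering Numbers for Analytic Kernels

By scaling, we assume $r=C_0=R=1$. Put $t_0=n/\varepsilon^2=ne^{2L}$. We write $U\lessapprox V$ when $U\le m^CV$.

Let $\Phi_k(t)=N_k\log(1+te^{-\gamma_k}/N_k)$ be the $k$th term in (1.3), and let $k'=\lfloor k(1-1/n)\rfloor$. The product formula for $N_k$ gives $N_k/N_{k'+1}\le(1-1/n)^{-n}\le4$ and $N_{k'+1}/N_{k'}\le n+1$. Together with Lemma 1(1), this shows that
$$
\frac{N_k}{6n}\le N_{k'}\le N_k,\qquad\gamma_{k'}\le\Big(1-\frac1n\Big)\gamma_k,\qquad\Phi_k\big(te^{\gamma_k/n}\big)\le6n\,\Phi_{k'}(t).\tag{4.1}
$$
We also use
$$
N_k\ge n\,2^{\min\{n,k\}-1},\qquad k\ge1.\tag{4.2}
$$

We first show that powers of $L$ in the argument of $\Phi$ cost only powers of $m$.

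**Lemma 5** *If $a>0$ depends only on $\beta$, then $\Phi(L^at_0)\lessapprox\Phi(L^{-a}t_0)$.*

*Proof* Each $\Phi_k$ is concave and vanishes at $0$, so the ratio is at most $L^{2a}$. We may therefore assume that $L>m^4$ and that $L$ exceeds a large constant. Then $n\le m<L^{1/4}$. Fix $k$.

If $\gamma_k\ge L/2$, then $e^{\gamma_k/n}\ge L^{2a}$. By (4.1), $\Phi_k(L^at_0)\le6n\,\Phi(L^{-a}t_0)$.

If $\gamma_k<L/2$, then $k\le(1+2\theta)L$ by Lemma 1(1) and (2.2). Hence
$$
\log N_k\le n\log(1+k)\le Cm(m+\log L)\le L/2 .
$$
So $t_0e^{-\gamma_k}/N_k\ge e^L$, which implies $\Phi_k(L^at_0)\le2\Phi_k(L^{-a}t_0)$. □

*Proof of Theorem 1(1)* Extend $K$ to $\mathbb R^n$ by Proposition 1. Every function in $B_1$ extends with the same norm [1]. Cover $X$ by $\mathcal N(X,b)$ translates of $X_b$, and take an $\varepsilon/2$-cover of the unit ball of the RKHS on each translate. Choosing one function from each nonempty cell of the product cover gives an $\varepsilon$-cover of $B_1$. It therefore suffices to prove $H(\varepsilon/2)\lessapprox\Phi(t_0)$ for $X=X_b$.

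By (2.5), we may take $\delta=\min\{b,c\varepsilon\}$ in Lemma 3. Then $\log(3b/\delta)\le CmL$, so
$$
H(\varepsilon/2)\le\log4+Cm\,\Gamma(Lt_0).
$$
Put $t=L^{\beta+1}t_0$. By Lemma 5, it is enough to show that $\Gamma(Lt_0)\lessapprox\Phi(t)$.

Let $k\ge1$ be the least integer with $N_ke^{\gamma_k}>t$. By (4.2) and (2.2),
$$
\gamma_{k-1}\le CL,\qquad\gamma_k\le CmL,\qquad\min\{n,k\}\le Cm,\qquad te^{-\gamma_k}\le2\Phi_k(t).
$$
If $k<\sqrt\theta$, then $\gamma_k\le1$, and $\Gamma(Lt_0)\le t\le2e\,\Phi(t)$.

Otherwise, apply Lemma 2 to a rotation-invariant maximizer for $\Gamma(Lt_0)$. As in [18], split the determinant along $V\oplus V^\perp$ by Fischer's inequality [6]. Use the arithmetic–geometric mean inequality on $V$, and bound the log-determinant by the trace on $V^\perp$. Since $\operatorname{tr}T_\mu\le1$, we obtain
$$
\Gamma(Lt_0)\lessapprox N_{k-1}\log\Big(1+\frac t{N_{k-1}}\Big)+te^{-\gamma_k}\le3\Phi(t)+N_{k-1}\gamma_{k-1}.
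$$
Recall that $N_{k-1}e^{\gamma_{k-1}}\le t$. If $L\le n$, then $\gamma_{k-1}\le Cm$ and $N_{k-1}\log2\le\Phi(t)$. If $n<L$, then $n\le m$, and (4.1) gives $N_{k-1}\gamma_{k-1}\le6n^2\Phi(t)$. In both cases $N_{k-1}\gamma_{k-1}\lessapprox\Phi(t)$. □

For the lower bound, we compare the inverse multiquadric with a product of a Gaussian in a radial coordinate and a power of $v=\omega\cdot\omega'$. Let $(a)_j$ denote the rising factorial. The classical expansion of a power is
$$
v^p=\sum_jc_{p,j}\,d_jP_j(v),\qquad c_{p,j}=\frac{p!}{2^p\,\big(\frac{p-j}2\big)!\ (n/2)_{(p+j)/2}},\tag{4.3}
$$
where $0\le j\le p$ and $j\equiv p\pmod2$. The $c_{p,j}$ are the nonzero eigenvalues of the kernel $v^p$ on $L^2(\sigma)$, and $c_{p,j+2}/c_{p,j}=(p-j)/(p+j+n)$. In particular, at least $h_\ell$ eigenvalues are at least $c_{p,\ell}$. The next lemma selects the power suited to a given degree.

**Lemma 6** *Let $u>1$ and $\ell\ge1$. Put $W=\ell$ if $\ell\le n$, and $W=n+\ell\log q$ if $\ell>n$. There is an integer $p\ge\ell$, of the same parity as $\ell$, such that*
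$$
\frac{\ell^2}p\le CW,\qquad u^{-p}c_{p,\ell}\ge\frac c{\sqrt W\,h_\ell P_\ell(u)}.
$$

*Proof* Let $G_j=d_jP_j(u)+d_{j-2}P_{j-2}(u)+\cdots$. By Lemma 1, $G_j\le h_jP_j(u)$. The formula for the Poisson kernel gives
$$
\sum_jG_jz^j=(1-2uz+z^2)^{-n/2}=(1-qz)^{-n/2}(1-z/q)^{-n/2}.
$$
Since $n\ge2$, the sequence $G_j$ is a convolution of two positive log-concave sequences, and so it is log-concave. The generating function also shows that $G_j/h_j$ is the normalized Gegenbauer polynomial for $S^{n+1}$, evaluated at $u$. By Lemma 1(1) in that dimension,
$$
h_{j+2}/h_j\le G_{j+2}/G_j\le q^2h_{j+2}/h_j.\tag{4.4}
$$
Thus the sequence
$$
\varrho_j=\frac{(2j+n+4)G_{j+2}}{(2j+n)G_j}
$$
is decreasing and exceeds $1$. Choose $p\ge\ell$, with $p\equiv\ell\pmod2$, so that
$$
(p-\ell)(\varrho_\ell-1)\le2\ell+n+2<(p-\ell+2)(\varrho_\ell-1).\tag{4.5}
$$

Set $v=u$ in (4.3) and sum by parts. This shows that the numbers
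$$
\pi_j=u^{-p}c_{p,j}\,\frac{2j+n}{p+j+n}\,G_j
$$
sum to $1$. They satisfy $\pi_{j+2}/\pi_j=\varrho_j(p-j)/(p+j+n+2)$. By (4.5) and the monotonicity of $\varrho_j$, both $\pi_{\ell+2i+2}/\pi_{\ell+2i}$ and $\pi_{\ell-2i-2}/\pi_{\ell-2i}$ are at most $1-2i/p$, whenever $i\ge0$ and the indices lie in $[0,p]$. Hence $\pi_{\ell\pm2i}\le e^{-i(i-1)/p}\pi_\ell$, and so $\pi_\ell\ge c/\sqrt p$. It follows that
$$
u^{-p}c_{p,\ell}\ge\frac{c\,(p+n)}{\sqrt p\,(\ell+n)}\cdot\frac1{h_\ell P_\ell(u)}.\tag{4.6}
$$

If $\ell\le n$, then $\varrho_\ell-1\ge(n-1)/(\ell+1)$ by (4.4). So (4.5) gives $\ell\le p\le17\ell$, and both assertions follow.

Let $\ell>n$. If $\log q\ge1$, then $\ell^2/p\le\ell\le W$. If $\log q<1$, then (4.4) gives $\varrho_\ell-1\le CW/\ell$, while (4.5) gives $p(\varrho_\ell-1)\ge2\ell$. Thus $\ell^2/p\le CW$ in both cases. The first factor in (4.6) is at least $c\sqrt p/\ell\ge c/\sqrt W$. □

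**Lemma 7** *Let $K(x,y)=(1+|x-y|^2)^{-\beta}$ on $X_b$. There is an absolute positive integer $a_0$ such that, for all $t>0$,*
$$
\Gamma(t)\ge\begin{cases}c\,\ell^{-3}\,\Phi_\ell(t),&1\le\ell\le n,\\[2pt] c\,n^{-3}\,\Phi_\ell\big(te^{-a_0\gamma_\ell/n}\big),&\ell>n.\end{cases}
$$

*Proof* Put $\tau=1/\min\{n,\ell\}$ and $\widetilde u=1+(1+\tau)^2/(2\theta)$. Choose $p$ by Lemma 6, applied to $\widetilde u$. By (2.2), replacing $u$ by $\widetilde u$ at most doubles $\log q$. So we may keep the value of $W$ that belongs to $u$.

*Step 1: comparison with a product kernel.* We work on the shell $\theta/(1+\tau)\le|x|^2\le\theta$. For $x=\rho\omega$ and $y=\rho'\omega'$, put $\zeta=\frac12\log(1+2\rho^2)$, define $\zeta'$ likewise, and let $v=\omega\cdot\omega'$. Since $1+\rho^2+\rho'^2=e^{\zeta+\zeta'}\cosh(\zeta-\zeta')$, the binomial series gives
$$
K(x,y)=\sum_{j\ge0}\sqrt{w_j(x)w_j(y)}\,\operatorname{sech}^{j+\beta}(\zeta-\zeta')\,v^j,\qquad w_j(x)=\frac{(\beta)_j}{j!}\frac{(2\rho^2)^j}{(1+2\rho^2)^{j+\beta}}.\tag{4.7}
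$$

Let $Z_a$ denote a gamma variable with shape $a$ and scale $1$. The weights $w_j(x)$ form the law of a Poisson variable with random mean $2\rho^2Z_\beta$. For $z\ge0$,
$$
\mathbb P(Z_\beta>z)\ge c(1+z)^{-1}e^{-z}\ge c\tau e^{-(1+\tau)z}.
$$
Poisson tails increase with the mean. Comparison with the random mean $2\rho^2Z_1/(1+\tau)$ therefore yields
$$
\sum_{j\ge p}w_j(x)\ge c\tau\Big(1+\frac{1+\tau}{2\rho^2}\Big)^{-p}\ge c\tau\widetilde u^{-p}.
$$

The product formula for $\cosh$ gives $\operatorname{sech}^az=\mathbb Ee^{-Y_az^2}$. Here $Y_a=4\pi^{-2}\sum_{i\ge1}(2i-1)^{-2}Z_a^{(i)}$, with independent copies $Z_a^{(i)}$ of $Z_a$. In particular, $\operatorname{sech}^a$ is positive definite for each $a>0$. The Paley–Zygmund inequality gives $\mathbb P(Y_p\ge p/5)\ge\mathbb P(Z_p\ge p/2)\ge1/8$.

Keep the terms $j\ge p$ in (4.7), and factor out $v^p\operatorname{sech}^p(\zeta-\zeta')$. In the mixture representing $\operatorname{sech}^p$, keep the part with $Y_p\ge p/5$. We find that $K-K^{(1)}K^{(2)}$ is positive semidefinite, where
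$$
K^{(1)}(x,y)=e^{-p(\zeta-\zeta')^2/5}\,v^p,
$$
and $K^{(2)}$ is a positive semidefinite kernel with $K^{(2)}(x,x)\ge c\tau\widetilde u^{-p}$.

Oppenheim's inequality [6] states that $\det(S\circ B)\ge\det S\prod_iB_{ii}$ for positive semidefinite matrices, where $\circ$ is the entrywise product. Apply it with $S+\operatorname{diag}(1/B_{ii})$ in place of $S$. This gives $\det(I+S\circ B)\ge\det(I+S\min_iB_{ii})$. Using finitely supported measures, we conclude that
$$
\Gamma(t)\ge\Gamma^{(1)}\big(c\tau\widetilde u^{-p}t\big),\tag{4.8}
$$
where $\Gamma^{(1)}$ is the information gain of $K^{(1)}$ on the shell.

*Step 2: a product measure.* On the shell, $\zeta$ ranges over an interval of length at least $\tau\min\{1,\theta\}/8$. Let $J=\lceil\ell/n^2\rceil$, and choose $J$ values of $\zeta$ with spacing $\tau\min\{1,\theta\}/(8J)$. Give them equal weights, and let $\omega$ have law $\sigma$. The radial Gram matrix is
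$$
\mathbf G=\big(e^{-\alpha(i-j)^2}\big)_{i,j=1}^J,\qquad\alpha=\frac{p\,\tau^2\min\{1,\theta\}^2}{320J^2}.
$$
Put $\mathcal E=-J^{-1}\log\det\mathbf G$. The eigenvalues for the product measure are the products of those of $\mathbf G/J$ with those of $v^p$. By (4.8), Lemma 6 and the convexity of $z\mapsto\log(1+e^z)$,
$$
\Gamma(t)\ge Jh_\ell\log\Big(1+\frac{c\,\tau\,t\,e^{-\mathcal E}}{\sqrt W\,Jh_\ell\,P_\ell(\widetilde u)}\Big).\tag{4.9}
$$
The choice of $J$ ensures that $\tau N_\ell/2\le Jh_\ell\le N_\ell$.

If $\ell\le n$, then $J=1$, $\mathcal E=0$ and $W=\ell$. Lemma 1(2) gives $P_\ell(\widetilde u)\le e^2P_\ell(u)$. The first assertion now follows from (4.9) and concavity.

*Step 3: the case $\ell>n$.* We claim that $\mathcal E\le CW/n^2$. We may assume $J\ge2$, so that $J\le2\ell/n^2$. Vandermonde's formula gives $\det\mathbf G=\prod_{i=1}^{J-1}(1-e^{-2\alpha i})^{J-i}$. Hence
$$
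\mathcal E\le-\sum_{i=1}^{J-1}\log(1-e^{-2\alpha i})\le\min\Big\{\frac1\alpha,\ J\log\Big(e+\frac e{\alpha J}\Big)\Big\}.
$$
The first bound comes from comparison with an integral. The second uses $(1-e^{-z})^{-1}\le1+1/z$ and $J^J/J!\le e^J$.

If $\theta\ge1$, the first bound gives $\mathcal E\le C\ell^2/(n^2p)\le CW/n^2$. If $\theta<1$, then $\alpha J\ge c\theta^2$ because $p\ge\ell$. The second bound then gives $\mathcal E\le CJ\log(2/\theta)\le Cn^{-2}\ell\log q$. This proves the claim.

By Lemma 1(1), $W\le n+\sqrt n(1+\gamma_\ell)$. Together with Lemma 1(2), this gives
$$
\mathcal E\le C+C\gamma_\ell/n,\qquad W\le3n^2e^{\gamma_\ell/n},\qquad P_\ell(\widetilde u)\le e^{(1+3/n)\gamma_\ell},
$$
with $C$ absolute. Inserting these bounds in (4.9) proves the second assertion. □

*Proof of Theorem 1(2)* The upper bound is part (1). Put $t=L^{-2}t_0$. We show that $\Phi(t)\lessapprox\Gamma(t)$.

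Let $k_0$ be the least integer with $N_{k_0}>t$. By (4.2), $\min\{n,k_0\}\le Cm$. For $k\ge k_0$ we have $\Phi_k(t)\le te^{-\gamma_k}\le2\Phi_{k_0}(t)$. So there is $k\le k_0$ with $\Phi(t)\le2\Phi_k(t)$.

If $k=0$, use $\Gamma(t)\ge\log(1+t)=\Phi_0(t)$. If $1\le k\le n$, then $k\le Cm$, and Lemma 7 applies directly.

If $k>n$, then $n\le Cm$. Apply the map $k\mapsto k'$ exactly $a_0$ times, and call the result $\ell$. By (4.1), $(1+a_0/n)\gamma_\ell\le\gamma_k$ and $(6n)^{-a_0}N_k\le N_\ell\le N_k$. Hence
$$
\Phi_k(t)\le(6n)^{a_0}\,\Phi_\ell\big(te^{-a_0\gamma_\ell/n}\big)\lessapprox\Gamma(t),
$$
by Lemma 7, or trivially if $\ell=0$.

Lemma 5 and Theorem 2 now give $\Phi(t_0)\lessapprox H(\varepsilon)+n$. To remove the last term, choose $2^n$ points of $X_b$ with mutual distances at least $b/2$. The corresponding functions $K_x$ lie in $B_1$, and their mutual uniform distances are at least $1-(1+\theta/4)^{-\beta}\ge2\varepsilon$. Thus $H(\varepsilon)\ge n\log2$, which completes the proof. □

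*Proof of Corollary 1* By Theorem 1, it suffices to evaluate $\Phi(t_0)$.

(1) Fix $s>0$ and let $k=\lceil sL\rceil+1$. Eventually $N_k\ge n(n/k)^{k-1}\ge t_0$, and then $t_0q^{-k}/2\le\Phi(t_0)\le t_0$. Now let $s\to0$.

(2) If $k/n\to\kappa>0$, then $n^{-1}\log N_k\to g_1(\kappa)$ by Stirling's formula. Laplace's method applied to (2.3) gives $\gamma_k/n\to g_2(\kappa)$. Each $\Phi_k(t_0)$ is within a factor $O(n)$ of $\min\{N_k,t_0e^{-\gamma_k}\}$. The functions $g_1$ and $g_2$ are continuous and increase strictly from $0$ to $\infty$. So the exponential rate of the maximum is found where $g_1=2\lambda-g_2$.

(3) For fixed $n$, we have $N_k\sim k^n/n!$ and, by (2.3), $\gamma_k\sim k\log q$. Maximizing $k^n(2L-k\log q)/n!$ gives
$$
\Phi(t_0)\sim\frac{n^n}{(n+1)^{n+1}}\cdot\frac{(2L)^{n+1}}{n!\,(\log q)^n}.
$$
The assertion follows from (2.2). □

*Proof of Corollary 2* Here constants may depend on $a$ and $p$. The kernel is the sum over $k\ge0$ of the kernels $e^{-a(|x|^2+|y|^2)/2}a^k(x\cdot y)^k/k!$. The $k$th of these has rank at most $h_k$ and diagonal at most $a^k/k!$. For $0<s<1$, subadditivity and the inequality $\log(1+z)\le z^s/s$ give
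$$
\Gamma(t)\le\sum_kh_k\log\Big(1+\frac{ta^k}{k!\,h_k}\Big)\le\frac{t^s}sS(s),\qquad S(s)=\sum_k\frac{(n)_k^{1-s}a^{ks}}{k!}.
$$
For $k\le n/\log n+1$ we have $(n)_k\le((1+o(1))n)^k$. For $k\ge n/\log n$ and large $n$, the ratio of consecutive terms of $S(s)$ is at most $1/2$. Hence $\log S(s)\le(1+o(1))a^sn^{1-s}$, uniformly for $s$ in compact subsets of $(0,1)$.

Take $s=p/2-(\log n)^{-2}$. For $\varepsilon\le1/e$, Theorem 2 gives
$$
\varepsilon^pH(\varepsilon)\le CnL\,\varepsilon^{p-2s}S(s)\le Cn(\log n)^2S(s).
$$
Larger $\varepsilon$ are covered by monotonicity. This proves the upper estimate.

For the lower estimate, take $\mu=\sigma$. On the unit sphere $K=e^{-a}\sum_ka^kv^k/k!$. By (4.3), $T_\mu$ has at least $h_k\ge n^k/k!$ eigenvalues that are at least $\lambda=e^{-a}(a/(n+2k))^k$. Choose $k=\lfloor a^{p/2}n^{1-p/2}\rfloor$ and $\varepsilon^2=\lambda/(4e)$. Then (3.2) gives $H(\varepsilon)\ge h_k/2$. Since $k=o(n)$,
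$$
\varepsilon^pH(\varepsilon)\ge c\,\frac{(a^{p/2}n^{1-p/2})^k}{k!}\Big(1+\frac{2k}n\Big)^{-kp/2}=e^{(1+o(1))k}.
$$
This proves the corollary. □
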